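# A leave-one-out proof of the convergence rate of the spline-based sieve estimator for interval-censored bivariate survival data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the consistency and rate theorem of Wu, Zhang and Zhou (2022) for the spline-based sieve maximum likelihood estimator of a joint distribution function under bivariate interval censoring. The setting is theirs: a Hölder smooth distribution function with density bounded away from zero, separated observation times, and splines of sufficient order on a sufficiently fine non-random mesh. The proof compares the estimator with its leave-one-out versions. It needs only elementary inequalities, the trace of a projection and a standard property of B-splines. It uses no empirical process theory, covers the whole sieve and bounds the mean squared error. We also derive the asymptotic normality and efficiency of their association statistic when the smoothness exceeds three, the sieve is suitably undersmoothed, the knots are well spaced and the observation times cover the region of integration.

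*Key words and phrases:* Convexity, Interval censoring, Leave-one-out, Sieve estimation.

## 1. Introduction

When two event times are monitored only at scheduled visits, the data locate the pair in a rectangle. The nonparametric maximum likelihood estimator (NPMLE) of the joint distribution from such data was studied by Betensky and Finkelstein (1999) and Maathuis (2005), among others. Wu and Zhang (2012) introduced a tensor spline sieve for the current status case. Wu, Zhang and Zhou (2022), henceforth WZZ, treated two observation times per event. Their main result, Theorem 1, states that the likelihood maximizer over some subset of the sieve converges at the rate $n^{-\min\{s\kappa,(1-2\kappa)/2\}}$. Here $s$ is the smoothness, and about $n^\kappa$ knots are used on each axis. Their Theorems 2 and 3 build on this rate to study a test of association.

The analysis of WZZ rests on empirical process theory, as do the general rate theorems for sieves of Wong and Shen (1995), Birgé and Massart (1998) and van der Vaart and Wellner (1996, Section 3.4), and the recent extension by Kaji (2026). In that approach one bounds the entropy of a class of likelihoods, applies a maximal inequality and localizes. Local Rademacher complexities (Bartlett, Bousquet and Mendelson, 2005) can replace the entropy calculation, but they require symmetrization, contraction and localization.

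A different approach has been developed in learning theory. Forster and Warmuth (2002) used leave-one-out arguments in linear regression. Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018) used them to obtain risks of order dimension over sample size for exp-concave losses, and Agarwal and Gonen (2018) expressed the argument through leverage scores. We owe to these papers the idea of bounding the effect of each deletion and summing the bounds by a trace. The closest result is Corollary 1 of Gonen and Shalev-Shwartz (2018). It assumes a Lipschitz loss, so in the present problem it would cover a sieve whose likelihoods are bounded below by a fixed constant.

In this paper we prove Theorem 1 of WZZ by a leave-one-out inequality that needs no such bound. Two observations make this possible. After the likelihood values are divided by their fitted values, the first-order conditions supply the required boundedness. The arithmetic–geometric mean inequality then leads directly to the Hellinger distance. The whole probabilistic argument consists of Lemmas 1 and 2 in Section 6.1, and its only probabilistic ingredient is that the observations are independent and identically distributed. No maximal inequality, localization or preliminary consistency proof is needed. We also derive versions of Theorems 2 and 3 of WZZ, for a stated range of $\kappa$ and under an additional condition on the design. We did not have access to the supplement of WZZ and use nothing from it.

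Section 2 describes the estimator and the association statistic. Section 3 states the theorems. Section 4 extends the rate to the smaller sieve used for computation, and Section 5 discusses the limits of the results. All proofs are in Section 6.

## 2. Method

### 2.1 Spline-based Sieve NPMLEs

Let the event times $(T_1,T_2)$ take values in $R=[0,\tau_1]\times[0,\tau_2]$. Write $\theta_0=(F_{0,0},F_{0,1},F_{0,2})$ for their joint and marginal distribution functions. The observation times $Z=(U_1,V_1,U_2,V_2)$ are independent of $(T_1,T_2)$. Their law $G$ is carried by
$$
\mathcal D=\{(u_1,v_1,u_2,v_2): u_i,v_i\in I_i,\ v_i-u_i\ge\tau_d,\ i=1,2\},
$$
where $I_i=[\tau_{i,l},\tau_{i,h}]\subset(0,\tau_i)$ and $\tau_d>0$. Put $J_i=1,2,3$ according as $T_i\le U_i$, $U_i<T_i\le V_i$ or $T_i>V_i$. The data $X_1,\dots,X_n$ are independent copies of $X=(Z,J_1,J_2)\in\mathcal X=\mathcal D\times\{1,2,3\}^2$. Let $P$ be the law of $X$, $\mathbb P_n$ the empirical measure, and $\mu$ the product of $G$ and counting measure.

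For any triple of functions $\theta=(F_0,F_1,F_2)$ and $z\in\mathcal D$, form the table
$$
A_\theta(z)=(A_{jk})_{j,k=1}^3=
\begin{pmatrix}
F_0(u_1,u_2)&F_0(u_1,v_2)&F_1(u_1)\\
F_0(v_1,u_2)&F_0(v_1,v_2)&F_1(v_1)\\
F_2(u_2)&F_2(v_2)&1
\end{pmatrix}.
$$
With $A_{0k}=A_{j0}=0$, set
$$
f_\theta(z,j,k)=A_{jk}-A_{j-1,k}-A_{j,k-1}+A_{j-1,k-1},
\quad\text{so that}\quad
A_{jk}=\sum_{a\le j,\ b\le k}f_\theta(z,a,b).
\tag{2.1}
$$
The map $\theta\mapsto f_\theta$ is affine, and the nine values $f_\theta(z,\cdot,\cdot)$ sum to one. The $\mu$-density of $X$ is $f_0=f_{\theta_0}$, and the log likelihood is $l_n(\theta)=\sum_{i=1}^n\log f_\theta(X_i)$.

The distance (3.11) of WZZ has one term for each non-constant entry of the table:
$$
d^2(\theta,\theta')=\int\sum_{j,k}(A_\theta-A_{\theta'})_{jk}^2\,dG .
$$
Applying the Cauchy–Schwarz inequality to the two identities in (2.1), and using $\sum_{(j,k)\ne(3,3)}jk=27$, gives
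$$
\tfrac1{27}\,d^2(\theta,\theta')\le\int(f_\theta-f_{\theta'})^2\,d\mu\le16\,d^2(\theta,\theta').
\tag{2.2}
$$

Let $\{B_i^{(1)}\}_{i=1}^{p_n}$ and $\{B_j^{(2)}\}_{j=1}^{q_n}$ be the B-splines of order $l$ on $[0,\tau_1]$ and $[0,\tau_2]$. Their knot sequences $(\xi_i)$ and $(\eta_j)$ have simple interior knots and $l$-fold end knots. Let $h_n$ be the largest gap between consecutive knots, and let $\mathcal B_n$ be the linear space of triples
$$
\Big(\sum_{i,j}\alpha_{ij}B_i^{(1)}(t_1)B_j^{(2)}(t_2),\ \sum_i\beta_iB_i^{(1)}(t_1),\ \sum_j\gamma_jB_j^{(2)}(t_2)\Big).
$$
The nine constraints (2.8) of WZZ say that the nine values of $f_\theta$ are positive. Their sieve is therefore
$$
\Psi_n=\{\theta\in\mathcal B_n: f_\theta>0\text{ on }\mathcal X\}.
$$
Because these inequalities are strict, a maximum need not be attained. We take any sequence $\epsilon_n\ge0$ tending to zero and put
$$
\Theta_n=\{\theta\in\mathcal B_n: f_\theta\ge\epsilon_n\text{ on }\mathcal X\}.
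\tag{2.3}
$$
The estimator $\hat\theta_n$ is any measurable maximizer of $l_n$ over $\Theta_n$. The choice $\epsilon_n=1/n$ gives a subset of $\Psi_n$ that does not depend on $\theta_0$. The choice $\epsilon_n=0$ gives the closure of $\Psi_n$, and so covers the maximizer over $\Psi_n$ whenever it exists.

### 2.2 The Association Statistic

The test of WZZ is based on $\rho(\hat\theta_n)$, where
$$
\rho(\theta)=\int_{I_1}\int_{I_2}\{F_0(t_1,t_2)-F_1(t_1)F_2(t_2)\}\,dt_2\,dt_1 .
$$
For a direction $w=(w_0,w_1,w_2)$, the derivative of $\rho$ at $\theta_0$ is
$$
\dot\rho[w]=\int_{I_1}\int_{I_2}\{w_0(t_1,t_2)-F_{0,1}(t_1)w_2(t_2)-w_1(t_1)F_{0,2}(t_2)\}\,dt_2\,dt_1 .
$$
The score is $S_w=(f_{\theta_0+w}-f_0)/f_0$, which is linear in $w$ and has mean zero. The Fisher norm is $\|w\|=(PS_w^2)^{1/2}$.

Let $\mathfrak W$ be the space of bounded, piecewise continuous triples for which $\partial^2w_0/\partial t_1\partial t_2$, $w_1'$ and $w_2'$ are bounded. Put
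$$
\sigma=\sup\{|\dot\rho[w]|/\|w\|: w\in\mathfrak W,\ \|w\|>0\}.
$$

## 3. Asymptotic Theorems

The letter $c$ denotes a positive constant that does not depend on $n$ and may change between occurrences. We write $s=p+r$.

**Regularity Conditions:**

**C1** $F_{0,0}$ has continuous partial derivatives up to order $p$ on $R$, and those of order $p$ are Hölder continuous with exponent $r>0$.

**C2** $F_{0,1}$ and $F_{0,2}$ have the same smoothness on $[0,\tau_1]$ and $[0,\tau_2]$.

**C3** $\partial^2F_{0,0}/\partial t_1\partial t_2\ge c_1>0$ on $R$.

**C4** $G$ has a continuous density on $\mathcal D$ that is bounded away from zero.

**C5** The knots are non-random and $l\ge p+1$. For some $\kappa>0$, $p_n,q_n=O(n^\kappa)$ and $h_n=O(n^{-\kappa})$.

Conditions C1–C4 are those of WZZ. Condition C5 spells out their requirement $p_n,q_n=O(n^\kappa)$. The bounds on the mesh and on the order are implicit in the claimed rate. Fixed knots would not give consistency, and splines of order $l\le p$ do not in general approximate to order $h_n^{s}$.

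**Theorem 1.** *Suppose that C1–C3 and C5 hold, and let $\Theta_n$ be given by (2.3). For all large $n$, the maximum of $l_n$ over $\Theta_n$ is attained, and every measurable maximizer satisfies*
$$
E\,d^2(\hat\theta_n,\theta_0)\le c\Big(\frac{p_nq_n}{n}+h_n^{2s}\Big).
$$
*In particular,*
$$
d(\hat\theta_n,\theta_0)=O_P\big(n^{-\min\{(p+r)\kappa,\,(1-2\kappa)/2\}}\big),
$$
*and $\hat\theta_n$ is consistent whenever this bound tends to zero, that is, for $\kappa<1/2$.*

With $\epsilon_n=1/n$ this gives Theorem 1 of WZZ, for every $\kappa$ and every smoothness. Neither C4 nor a bound on the mesh ratio is needed. The choice $\kappa=1/(2s+2)$ gives the rate $n^{-s/(2s+2)}$.

For the association statistic we add one condition.

**C6** For $i=1,2$: (a) $2\tau_d<|I_i|$; (b) the knots cut $I_i$ into pieces of length at least $n^{-\kappa}/c$.

Part (a) is equivalent to $\sigma<\infty$, as shown in Section 6.3, so it is implicit in Theorem 2 of WZZ. Part (b) restricts the placement of the knots.

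**Theorem 2.** *Suppose that C1–C6 hold, $s>3$ and $1/(4s-2)<\kappa<1/6$. Then there are a function $\psi$, with $P\psi=0$ and $P\psi^2=\sigma^2\in(0,\infty)$, and constants $b_n=o(n^{-s\kappa})$ such that*
$$
\rho(\hat\theta_n)-\rho(\theta_0)=\mathbb P_n\psi+b_n+o_P(n^{-1/2}).
$$
*If $1/(2s)\le\kappa<1/6$, it follows that $\sqrt n\{\rho(\hat\theta_n)-\rho(\theta_0)\}\to_d N(0,\sigma^2)$.*

The printed statement of Theorem 2 in WZZ does not specify $\kappa$. The range $1/(2s)\le\kappa<1/6$ is nonempty exactly under their hypothesis $p+r>3$.

For efficiency we use the notion of Wong (1992), in the form given by WZZ. For $w\in\mathfrak W$ with $\|w\|>0$ and a sequence $k_n\to1$, put $\theta_{n,t}=\theta_0+k_ntw/\sqrt n$. Let $\Pr_{n,t}$ denote probability under $\theta_{n,t}$. An estimator $\tilde\rho_n$ is *path-wise regular* if $\sqrt n\{\tilde\rho_n-\rho(\theta_0)\}$ has a normal limit under $\theta_0$ and, for all such $w$ and $k_n$ and all $t>0$,
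$$
\limsup_n\Pr\nolimits_{n,t}\{\tilde\rho_n<\rho(\theta_{n,t})\}\le\liminf_n\Pr\nolimits_{n,-t}\{\tilde\rho_n<\rho(\theta_{n,-t})\}.
\tag{3.1}
$$

**Theorem 3.** *Suppose that C1–C6 hold, $s>3$ and $1/(2s)\le\kappa<1/6$. Then $\rho(\hat\theta_n)$ is path-wise regular, and every path-wise regular estimator has asymptotic variance at least $\sigma^2$.*

## 4. The Sieve Used for Computation

WZZ compute the estimator over the set $\Psi_n'\subset\mathcal B_n$ defined by their coefficient constraints (4.17):

- $\alpha_{i1}=\alpha_{1j}=\beta_1=\gamma_1=0$, and $\beta_{p_n}+\gamma_{q_n}-\alpha_{p_nq_n}\le1$;
- $\beta_i-\alpha_{iq_n}$ is nondecreasing in $i$, and $\gamma_j-\alpha_{p_nj}$ is nondecreasing in $j$;
- $\alpha_{i+1,j+1}-\alpha_{i+1,j}-\alpha_{i,j+1}+\alpha_{ij}\ge0$.

Let $H_i^{(a)}=\sum_{k>i}B_k^{(a)}$ be the I-splines, which are distribution functions. Summation by parts shows that $\Psi_n'$ is the convex hull of the triples
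$$
(H_i^{(1)}H_j^{(2)},H_i^{(1)},H_j^{(2)}),\quad(0,H_i^{(1)},0),\quad(0,0,H_j^{(2)}),\quad(0,0,0).
$$
Each of these describes two independent, possibly infinite, event times. Thus $\Psi_n'$ is compact and convex, and $f_\theta\ge0$ for $\theta\in\Psi_n'$.

**Corollary 1.** *Suppose that C1–C3 and C5 hold, $l\ge2$, $T_1,T_2>0$ almost surely, and distinct knots on each axis are at least $h_n/c$ apart. Then the conclusions of Theorem 1 hold with $\Psi_n'$ in place of $\Theta_n$.*

## 5. Concluding remarks

The stochastic part of Theorem 1 depends only on the convexity and the linear dimension of the set of likelihoods. Splines and smoothness enter only through one approximating element. The same argument therefore applies to any compact convex set of likelihoods from the sieve that contains this element, and Corollary 1 is one example.

All our results concern non-random knots. Theorems 2 and 3 are proved for the sieve (2.3), and not for $\Psi_n'$. At the rate-optimal value $\kappa=1/(2s+2)$, Theorem 2 gives the normal limit only after $b_n$ is subtracted. We do not claim that C1–C6 make $b_n$ negligible at that value. By (6.7) below, it is negligible if spline scores approximate $\psi$ in $L_2(P)$ to order $o(n^{-\kappa})$.

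## 6. Technical proofs

### 6.1 Proof of Theorem 1

The first lemma is deterministic.

**Lemma 1.** *Let $m\ge2$, and let $C\subset[0,\infty)^m$ be a compact convex set whose linear span has dimension at most $K$. Suppose that $y^*\in C$ has positive coordinates. For each $i$, let $y^{(i)}$ maximize $\prod_{j\ne i}y_j$ over $C$. Then*
$$
\sum_{i=1}^m\sqrt{y_i^{(i)}/y_i^*}\ \ge\ m-6K .
$$

*Proof.* A maximizer of $\prod_jy_j$ over $C$ has positive coordinates. The statement is unchanged when each coordinate is multiplied by a positive constant, so we may assume that this maximizer is $\mathbf 1=(1,\dots,1)$. Differentiating $\sum_j\log y_j$ at $\mathbf 1$ along segments in $C$ gives
$$
\sum_{j}(y_j-1)\le0\qquad\text{for all }y\in C.
\tag{6.1}
$$

Fix $i$, and write $y=y^{(i)}$ and $a_i=1-y_i\le1$. The coordinates $y_j$ with $j\ne i$ are positive. Differentiating $\sum_{j\ne i}\log y_j$ at $y$ towards $\mathbf 1$ gives $\sum_{j\ne i}(1/y_j-1)\le0$. Adding this to (6.1) yields
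$$
\sum_{j\ne i}\frac{(y_j-1)^2}{y_j}\le a_i\le1 .
$$
Hence $a_i\ge0$, and $y_j\le3$ for every $j\ne i$. It follows that
$$
|\mathbf 1-y|^2\le3a_i+a_i^2\le4a_i .
$$

Let $\Pi$ be the orthogonal projection onto the span of $C$, and let $e_i$ be the $i$th unit vector. Since $\mathbf 1-y$ lies in that span,
$$
a_i^2=\langle\Pi e_i,\mathbf 1-y\rangle^2\le\Pi_{ii}\cdot4a_i .
$$
Thus $a_i\le4\Pi_{ii}$, and $\sum_ia_i\le4\operatorname{tr}\Pi\le4K$.

Finally, since $0\le y_i\le1$, the arithmetic–geometric mean inequality gives
$$
2\sqrt{y_i/y_i^*}+y_i^*\ge3y_i^{1/3}\ge3y_i=3(1-a_i).
$$
Sum over $i$, and use $\sum_iy_i^*\le m$ from (6.1). $\square$

**Lemma 2.** *Let $\mathcal F$ be a convex set of probability densities with respect to $\mu$. Suppose that it is compact under pointwise convergence and that its linear span has dimension at most $K$. Let $\hat f$ be a measurable maximum likelihood estimator over $\mathcal F$, based on $n$ independent observations with density $f_0$. Then, for every everywhere positive $f_*\in\mathcal F$,*
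$$
E\int\big(\sqrt{\hat f}-\sqrt{f_*}\big)^2d\mu\le\frac{24K}{n+1}+4\chi^2,
\qquad\text{where }\chi^2=\int\frac{(f_0-f_*)^2}{f_*}\,d\mu .
$$

*Proof.* We may assume that $\chi^2<\infty$. Draw one more observation $X_{n+1}$, and let $\hat f^{(i)}$ be the same estimator computed from the $n$ observations other than $X_i$. Lemma 1, applied to $C=\{(f(X_1),\dots,f(X_{n+1})):f\in\mathcal F\}$, gives
$$
\sum_{i=1}^{n+1}\sqrt{\hat f^{(i)}(X_i)/f_*(X_i)}\ge n+1-6K .
$$
Since $X_i$ is independent of $\hat f^{(i)}$, each summand has expectation $E\int f_0(\hat f/f_*)^{1/2}d\mu$. With $g=(\hat f/f_*)^{1/2}-1$, we obtain
$$
E\int f_0\,g\,d\mu\ge-\frac{6K}{n+1}.
$$

Put $D=\int f_*g^2d\mu=\int(\sqrt{\hat f}-\sqrt{f_*})^2d\mu$. From $\int f_*(1+g)^2d\mu=1$ we get $\int f_*g\,d\mu=-D/2$. By the Cauchy–Schwarz inequality,
$$
\int f_0\,g\,d\mu=-\frac D2+\int(f_0-f_*)g\,d\mu\le-\frac D2+\chi\sqrt D\le-\frac D4+\chi^2 .
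$$
Taking expectations proves the lemma. $\square$

The third lemma is the usual spline approximation bound. We use the dual basis of the B-splines (Schumaker, 1981, Theorem 4.41). There are signed measures $\lambda_i$, carried by $[\xi_i,\xi_{i+l}]$, whose total variations are bounded by a constant depending only on $l$, and which satisfy $\int B_k^{(1)}d\lambda_i=1_{\{i=k\}}$. Let $\lambda_j'$ be the corresponding measures on the second axis.

**Lemma 3.** *Let $\theta=(F_0,F_1,F_2)$ be any triple with the smoothness in C1 and C2, where $p<l$. Then some $\theta_n^*\in\mathcal B_n$ satisfies $\|\theta_n^*-\theta\|_\infty\le ch_n^{p+r}$.*

*Proof.* Take the coefficients $\alpha_{ij}=\int F_0\,d(\lambda_i\otimes\lambda_j')$, $\beta_i=\int F_1\,d\lambda_i$ and $\gamma_j=\int F_2\,d\lambda_j'$. This linear approximation reproduces splines, and hence polynomials of degree at most $p$.

The B-splines are nonnegative, locally supported and sum to one. So the value of the approximation at a point $t$ is bounded by $c$ times the supremum of the function within distance $lh_n$ of $t$ in each coordinate. Apply this bound to the function minus its Taylor polynomial of degree $p$ at $t$. That difference is at most $ch_n^{p+r}$ on the neighbourhood and vanishes at $t$. $\square$

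*Proof of Theorem 1.* Let $\tau$ be the smallest of $\tau_d$, $\tau_{i,l}$ and $\tau_i-\tau_{i,h}$, $i=1,2$. Each value of $f_0$ is the probability of a rectangle in $R$ with sides at least $\tau$. By C3,
$$
f_0\ge c_0:=c_1\tau^2>0\quad\text{on }\mathcal X.
\tag{6.2}
$$
Let $\theta_n^*$ be the approximation of $\theta_0$ from Lemma 3, and put $f_*=f_{\theta_n^*}$. By (2.1), $|f_*-f_0|\le ch_n^s$. For large $n$ we therefore have $f_*\ge c_0/2>\epsilon_n$, so that $\theta_n^*\in\Theta_n$ and $\chi^2\le ch_n^{2s}$.

The set $\mathcal F=\{f_\theta:\theta\in\Theta_n\}$ consists of probability densities with values in $[0,1]$. It is a closed convex subset of an affine space of dimension at most $p_nq_n+p_n+q_n$. It is therefore compact, the maximum of $l_n$ is attained, and Lemma 2 applies with $K=(p_n+1)(q_n+1)$.

For $x,y\in[0,1]$ we have $(x-y)^2\le4(\sqrt x-\sqrt y)^2$. Together with (2.2) and Lemma 2, this gives
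$$
E\,d^2(\hat\theta_n,\theta_n^*)\le108\Big\{\frac{24(p_n+1)(q_n+1)}{n+1}+ch_n^{2s}\Big\}.
$$
Since $d(\theta_n^*,\theta_0)\le ch_n^s$, the bound on $E\,d^2(\hat\theta_n,\theta_0)$ follows. Condition C5 and Markov's inequality give the rate. $\square$

### 6.2 Proof of Corollary 1

By the proof of Theorem 1, it suffices to arrange that $\theta_n^*\in\Psi_n'$ for large $n$. Let $\bar\xi_i=(\xi_{i+1}+\dots+\xi_{i+l-1})/(l-1)$, and define $\bar\eta_j$ likewise. These are the B-spline coefficients of the identity function (de Boor, 2001, Chapter IX). We modify the measures in Lemma 3, in the same way on both axes.

- If $p\le1$, take $\lambda_i$ to be the unit mass at $\bar\xi_i$. This is Schoenberg's approximation, which reproduces linear functions.
- If $p\ge2$, replace only $\lambda_1$ and $\lambda_{p_n}$, by the unit masses at $0$ and $\tau_1$. These remain dual to the B-splines because the end knots are $l$-fold.

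In both cases the proof of Lemma 3 is unchanged, and the first and last measures evaluate at the end points. Hence $\alpha_{i1}=\alpha_{1j}=0$, $\beta_i=\alpha_{iq_n}$, $\gamma_j=\alpha_{p_nj}$ and $\alpha_{p_nq_n}=1$. It remains to show that
$$
\int F_{0,0}\,d\Lambda_{ij}\ge0,\qquad\text{where }\Lambda_{ij}=(\lambda_{i+1}-\lambda_i)\otimes(\lambda_{j+1}'-\lambda_j').
$$

For $p\le1$ this integral is the probability of a rectangle. For $p\ge2$, the measure $\Lambda_{ij}$ has bounded total variation and is carried by a box with sides at most $(l+1)h_n$. It annihilates functions of one variable, and
$$
\int t_1t_2\,d\Lambda_{ij}=(\bar\xi_{i+1}-\bar\xi_i)(\bar\eta_{j+1}-\bar\eta_j)\ge h_n^2/c .
$$
A second-order Taylor expansion on the box, together with C3, gives $\int F_{0,0}\,d\Lambda_{ij}\ge c_1h_n^2/c-o(h_n^2)$, uniformly in $i$ and $j$. This is positive for large $n$. $\square$

### 6.3 Proof of Theorem 2

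The use of a Riesz representer follows Shen (1997) and WZZ. Two second-moment bounds take the place of stochastic equicontinuity. We write $\|\cdot\|_P$ for the norm of $L_2(P)$.

*Step 1: the representer.* By (2.2) and (6.2), $\|w\|$ is equivalent to $d(\theta_0+w,\theta_0)$. By C4, $G$ is comparable to Lebesgue measure on $\mathcal D$, which is a product of two triangles. Integrating over these triangles gives
$$
\|w\|^2\asymp\int_{I_1}\int_{I_2}w_0^2\,\omega_1\omega_2+\int_{I_1}w_1^2\,\omega_1+\int_{I_2}w_2^2\,\omega_2,
\tag{6.3}
$$
where $\omega_i(t)=(\tau_{i,h}-\tau_d-t)_++(t-\tau_{i,l}-\tau_d)_+\ge|I_i|-2\tau_d$.

Under C6(a), the Fisher norm is thus equivalent to the usual norm of $\mathcal H=L_2(I_1\times I_2)\times L_2(I_1)\times L_2(I_2)$. The functional $\dot\rho$ is bounded and nonzero on $\mathcal H$. Hence there is a score $\psi$ such that $\dot\rho[w]=P(\psi S_w)$ for all $w\in\mathcal H$. Polynomial triples lie in $\mathfrak W$ and are dense in $\mathcal H$, so $\|\psi\|_P=\sigma\in(0,\infty)$.

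Conversely, suppose that $2\tau_d\ge|I_1|$, and let $t_0$ be the midpoint of $I_1$. Then $\omega_1(t)\le|t-t_0|$. For $w=(1/\max\{|t_1-t_0|,\varepsilon\},0,0)$, the value $\dot\rho[w]$ is of exact order $\log(1/\varepsilon)$ as $\varepsilon\to0$, while $\|w\|^2\le c\log(1/\varepsilon)$. Hence $\sigma=\infty$. The same holds for $I_2$, which proves the equivalence stated after C6.

Let $\psi_n$ be the orthogonal projection of $\psi$ onto $\mathcal S_n=\{S_w:w\in\mathcal B_n\}$. Lemma 3 with $p=0$ and $r=1$ applies to every polynomial triple. By density, $\|\psi_n-\psi\|_P\to0$.

*Step 2: two bounds on $\mathcal S_n$.* A spline is a polynomial of fixed degree on each of the pieces in C6(b) and on their products. Equivalence of norms for such polynomials, rescaling and (6.3) give
$$
\|g\|_\infty\le cn^\kappa\|g\|_P\qquad\text{for }g\in\mathcal S_n.
\tag{6.4}
$$
Let $(\phi_k)$ be an orthonormal basis of $\mathcal S_n$. Applying (6.4) to $g=\sum_k\phi_k(x)\phi_k$ shows that $\sum_k\phi_k(x)^2\le cn^{2\kappa}$ for every $x$. Put $\Gamma_n^2=\sum_{j,k}\{(\mathbb P_n-P)\phi_j\phi_k\}^2$. Then
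$$
E\,\Gamma_n^2\le n^{-1}P\Big(\sum_k\phi_k^2\Big)^2\le cn^{4\kappa-1},
$$
and the Cauchy–Schwarz inequality gives
$$
|(\mathbb P_n-P)(gg')|\le\Gamma_n\|g\|_P\|g'\|_P\qquad\text{for }g,g'\in\mathcal S_n.
\tag{6.5}
$$

*Step 3: the likelihood equation.* Put $\delta_n=n^{-s\kappa}+n^{\kappa-1/2}$. The assumptions on $s$ and $\kappa$ imply that
$$
n^{2\kappa}\delta_n\to0\qquad\text{and}\qquad n^{\kappa+1/2}\delta_n^2\to0 .
$$
Write $\hat S=S_{\hat\theta_n-\theta_0}=S^*+g_n$. Here $S^*=S_{\theta_n^*-\theta_0}$ is non-random with $\|S^*\|_\infty\le cn^{-s\kappa}$. The function $g_n$ lies in $\mathcal S_n$, and $\|g_n\|_P=O_P(\delta_n)$ by Theorem 1.

By (6.4), $\|\hat S\|_\infty=o_P(1)$. With probability tending to one, therefore, $\|\hat S\|_\infty\le1/2$ and $f_{\hat\theta_n}=f_0(1+\hat S)\ge c_0/2>\epsilon_n$. On this event no constraint in (2.3) is active. Differentiating $l_n$ in the direction whose score is $\psi_n$ gives $\mathbb P_n\{\psi_n/(1+\hat S)\}=0$.

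Since $1/(1+x)=1-x+x^2/(1+x)$, we obtain on the same event
$$
|\mathbb P_n\psi_n-\mathbb P_n(\psi_n\hat S)|
\le2\|\psi_n\|_\infty\,\mathbb P_n\hat S^2
\le cn^\kappa\{\|S^*\|_\infty^2+(1+\Gamma_n)\|g_n\|_P^2\}.
$$
The right side is $O_P(n^\kappa\delta_n^2)=o_P(n^{-1/2})$. By (6.5),
$$
(\mathbb P_n-P)(\psi_ng_n)=O_P(n^{2\kappa-1/2}\delta_n)=o_P(n^{-1/2}).
$$
The variables $(\mathbb P_n-P)(\psi_nS^*)$ and $\mathbb P_n(\psi_n-\psi)$ have mean zero and variance $o(1/n)$. Combining these bounds gives
$$
P(\psi_n\hat S)=\mathbb P_n\psi+o_P(n^{-1/2}).
\tag{6.6}
$$

*Step 4: the functional.* For $w=\hat\theta_n-\theta_0$ we have exactly
$$
\rho(\hat\theta_n)-\rho(\theta_0)=\dot\rho[w]-\int_{I_1}w_1\int_{I_2}w_2=P(\psi\hat S)+O_P(\delta_n^2).
$$
Since $\psi-\psi_n$ is orthogonal to $g_n$, we have $P(\psi\hat S)=P(\psi_n\hat S)+b_n$, where
$$
b_n=P\{(\psi-\psi_n)S^*\},\qquad|b_n|\le cn^{-s\kappa}\|\psi-\psi_n\|_P=o(n^{-s\kappa}).
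\tag{6.7}
$$
With (6.6), this is the stated expansion. If $s\kappa\ge1/2$, then $\sqrt n\,b_n\to0$, and the central limit theorem completes the proof. $\square$

### 6.4 Proof of Theorem 3

This is the classical Neyman–Pearson argument (Bahadur, 1964; Wong, 1992). Fix $w\in\mathfrak W$. By rescaling $t$, we may assume that $\|w\|=1$. Put $a=\dot\rho[w]=P(\psi S_w)$, so that $\sqrt n\{\rho(\theta_{n,t})-\rho(\theta_0)\}\to ta$.

Under $\theta_{n,t}$, one observation has density $f_0(1+k_ntS_w/\sqrt n)$. Since $S_w$ is bounded, a Taylor expansion shows that the log likelihood ratio of the sample equals
$$
t\sqrt n\,\mathbb P_nS_w-t^2/2+o_P(1)\quad\text{under }\theta_0.
\tag{6.8}
$$
By Theorem 2, $\sqrt n\{\rho(\hat\theta_n)-\rho(\theta_0)\}$ and (6.8) are jointly asymptotically normal with covariance $ta$. Le Cam's third lemma (van der Vaart, 1998, Example 6.7) says that this covariance is the shift in the limiting mean under $\Pr_{n,t}$. Hence $\sqrt n\{\rho(\hat\theta_n)-\rho(\theta_{n,t})\}\to_dN(0,\sigma^2)$ under $\Pr_{n,t}$. Both sides of (3.1) equal $1/2$, so $\rho(\hat\theta_n)$ is path-wise regular.

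Now let $\tilde\rho_n$ be path-wise regular with limit $N(\nu,v^2)$, and take $w$ with $a>0$. Suppose first that $v>0$. Under $\theta_0$, the probability of $E_{n,t}=\{\tilde\rho_n<\rho(\theta_{n,t})\}$ tends to $\Phi(x_t)$, where $x_t=(ta-\nu)/v$ and $\Phi$ is the standard normal distribution function.

Apply the Neyman–Pearson lemma, with (6.8), to $E_{n,t}$ and to its complement. It shows that every limit point of $\Pr_{n,t}(E_{n,t})$ lies in $[\Phi(x_t-|t|),\Phi(x_t+|t|)]$. For $t>0$, (3.1) therefore forces $x_t-t\le x_{-t}+t$, that is, $v\ge a$.

If $v=0$, take $t>|\nu|/a$. Under $\theta_0$, the probabilities of $E_{n,t}$ and $E_{n,-t}$ tend to $1$ and $0$. By the contiguity implied by (6.8), the two sides of (3.1) are then $1$ and $0$, which is impossible. Thus $v\ge a$ for every such $w$, and taking the supremum gives $v\ge\sigma$. $\square$

## References

Agarwal, N. and A. Gonen (2018). Optimal sketching bounds for exp-concave stochastic minimization. arXiv:1805.08268.

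Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics 35*, 1545–1552.

Bartlett, P. L., O. Bousquet, and S. Mendelson (2005). Local Rademacher complexities. *Annals of Statistics 33*, 1497–1537.

Betensky, R. A. and D. M. Finkelstein (1999). A non-parametric maximum likelihood estimator for bivariate interval censored data. *Statistics in Medicine 18*, 3089–3100.

Birgé, L. and P. Massart (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli 4*, 329–375.

de Boor, C. (2001). *A Practical Guide to Splines* (revised ed.). New York: Springer.

Forster, J. and M. K. Warmuth (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences 64*, 76–102.

Gonen, A. and S. Shalev-Shwartz (2018). Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. *Journal of Machine Learning Research 18*. arXiv:1601.04011.

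Kaji, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.

Koren, T. and K. Levy (2015). Fast rates for exp-concave empirical risk minimization. *Advances in Neural Information Processing Systems 28*.

Maathuis, M. H. (2005). Reduction algorithm for the NPMLE for the distribution function of bivariate interval-censored data. *Journal of Computational and Graphical Statistics 14*, 352–362.

Schumaker, L. (1981). *Spline Functions: Basic Theory*. New York: Wiley.

Shen, X. (1997). On methods of sieves and penalization. *Annals of Statistics 25*, 2555–2591.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wong, W. H. (1992). On asymptotic efficiency in estimation theory. *Statistica Sinica 2*, 47–68.

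Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics 23*, 339–362.

Wu, Y. and Y. Zhang (2012). Partially monotone tensor spline estimation of the joint distribution function with bivariate current status data. *Annals of Statistics 40*, 1609–1636.

Wu, Y., Y. Zhang, and J. Zhou (2022). A spline-based nonparametric analysis for interval-censored bivariate survival data. *Statistica Sinica 32*, 1541–1562. Equation and theorem numbers refer to the accepted manuscript SS-2019-0296.
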